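# Two-Cycles, Escape Rates, and the Rate of Convergence of a Trust Region Algorithm for Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

Abstract—**The rate of convergence of the $L^2$ trust region algorithm of Fukushima and Yamamoto is related to the dynamics of Newton's method for the Hamiltonian at a single instant. The data are smooth, and the iterates are assumed to be uniformly bounded and to converge in $L^2$ to a stationary control with a coercive second variation and a regular Hamiltonian. If the iterates are Hölder continuous, the rate is either quadratic or exactly linear. For single-input problems, all bounded convergent sequences of iterates converge quadratically if and only if none of the instantaneous Newton maps has a cycle of period two. If these scalar maps have an expanding repeller, the iterates cross it transversally, and Newton steps are eventually accepted, then the linear rate is determined by the escape rate from the repeller. An example shows that this can happen for a $C^1$-open set of initial controls.**

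## I. Introduction

In finite dimensions, a trust region modification of Newton's method converges quadratically whenever its limit satisfies the second-order sufficient conditions [13]. Fukushima and Yamamoto [7] carried the method over to continuous-time control problems, with a trust region in $L^2$, and expected the same to hold there. Fast local convergence is known in Hilbert space for twice continuously differentiable costs (see, e.g., [12]). However, the second-order expansion in $L^2$ postulated in [7] forces the Hamiltonian to be quadratic in the control, whereas the algorithm makes sense for far more general problems. This note asks what determines its rate for those problems.

The existing local theory does not answer this question. Newton-type methods converge quadratically from initial controls that are *uniformly* close to the solution [1], [5], [6], but an $L^2$ trust region gives no assurance that such a neighborhood is ever reached. Casas and Mateos [3] and Feng and Zhang [6] obtain quadratic convergence from $L^2$ neighborhoods, under assumptions which make the pointwise dependence on the control quadratic. In bound-constrained problems, the gap between norms has been bridged by adding a smoothing step [10], [15].

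We leave the algorithm unchanged and allow nonquadratic Hamiltonians. Under the assumptions of Section II, the rate turns out to depend on the *global* dynamics of Newton's method for minimizing the Hamiltonian, with the time, state, and multiplier frozen. Theorem 3.3 excludes all rates between linear and quadratic for Hölder continuous iterates. For a single input, Theorem 3.6 gives a necessary and sufficient condition for quadratic convergence, and Theorem 3.7 computes the linear rate in an expanding case.

Two ideas are borrowed from one-dimensional dynamics. That a scalar iteration converges in the absence of two-cycles goes back to Coppel [4]; see Kahan [9] and Thorlund-Petersen [14] for the global theory of the scalar Newton method. Escape rates, and the comparison of intervals by their itineraries, are also classical [2], [8]. In the present problem, a continuum of such iterations is coupled through the differential equations and is subjected to a common radius and a common acceptance test.

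## II. The Trust Region Method and the Frozen Newton Maps

Consider the problem of minimizing

$$J(u)=F(x(T))+\int_0^T L(x,u,t)\,dt,\qquad \dot x=f(x,u,t),\quad x(0)=x_0, \tag{2.1}$$

where $x(t)\in R^n$ and $u(t)\in R^m$. We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $|A|$ for the measure of a set $A$.

Let $H=L+\lambda^\top f$, where $\dot\lambda=-H_x$ and $\lambda(T)=F_x(x(T))$. The gradient of $J$ is $g(u)=H_u$. Its derivative, taken in $L^\infty$, is the symmetric operator

$$B(u)v=H_{uu}v+H_{ux}y+f_u^\top\mu, \tag{2.2}$$

where

$$\begin{aligned}\dot y&=f_xy+f_uv,& y(0)&=0,\\ \dot\mu&=-H_{xx}y-H_{xu}v-f_x^\top\mu,& \mu(T)&=F_{xx}y(T).\end{aligned} \tag{2.3}$$

The quadratic model at $u$ and the reduction ratio are

$$Q(v)=\langle g(u),v\rangle+\tfrac12\langle B(u)v,v\rangle,\qquad \rho=\{J(u+v)-J(u)\}/Q(v).$$

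Given $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $u^0$, and $\Delta^0>0$, iteration $k$ of the algorithm of [7] is as follows.

Step 1: Let $v^k$ minimize the model at $u^k$ over $\|v\|\le\Delta^k$. Stop if $v^k=0$.

Step 2: If $\rho^k<\eta_1$, reject the step, so that $u^{k+1}=u^k$, and multiply the radius by $\gamma_1$. Otherwise accept it, so that $u^{k+1}=u^k+v^k$. In that case the radius is multiplied by $\gamma_2$ if $\rho^k\ge\eta_2$, and is kept if not.

The solution of Step 1 satisfies

$$(B(u)+\alpha I)v=-g(u),\qquad \alpha\ge0,\qquad \alpha(\Delta-\|v\|)=0. \tag{2.4}$$

The solution of $B(u)v=-g(u)$ is called the *Newton step*. We assume the following throughout.

**(A1)** The functions $f$, $L$, and $F$ are of class $C^3$.

**(A2)** The control $u^*$ is bounded, has trajectory $x^*$ and multiplier $\lambda^*$ on $[0,T]$, and satisfies $g(u^*)=0$. The operator $B(u^*)$ is coercive on $L^2$.

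**(A3)** The Hamiltonian is regular, i.e., $h(t,w)=H(x^*(t),w,\lambda^*(t),t)$ has a positive definite Hessian $h_{ww}$ for all $t\in[0,T]$ and $w\in R^m$.

Then $u^*(t)$ is the unique zero of $h_w(t,\cdot)$, and the implicit function theorem allows us to take $u^*$, $x^*$, and $\lambda^*$ of class $C^1$. The *frozen Newton map* at time $t$ is

$$N_t(w)=w-h_{ww}(t,w)^{-1}h_w(t,w). \tag{2.5}$$

Its only fixed point is $u^*(t)$, where its derivative vanishes. A *two-cycle* is a pair $a\ne b$ with $N_t(a)=b$ and $N_t(b)=a$. The $j$th iterate of $N_t$ is denoted by $N_t^j$.

Put $e^k=u^k-u^*$. A *run* is an infinite sequence generated by the algorithm such that

$$\sup_k\|u^k\|_\infty<\infty\quad\text{and}\quad\|e^k\|\to0.$$

A run is *quadratic* if $\|e^k\|_\infty\to0$ and $\|e^{k+1}\|_\infty=O(\|e^k\|_\infty^2)$. Note from (2.2) and (2.4) that $u^{k+1}$ inherits Hölder continuity, or continuous differentiability, from $u^k$ whenever $H_{uu}+\alpha^kI$ is nonsingular on $[0,T]$.

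Unlike [7], we do not assume the expansion

$$J(u+v)-J(u)=Q(v)+o(\|v\|^2). \tag{2.6}$$

## III. Convergence Analysis

We begin by writing one step in pointwise form. For small $z=(z_1,z_2,z_3,z_4)\in R^{4n}$, define

$$\Phi(t,w,z,\alpha)=w-(H_{uu}+\alpha I)^{-1}(H_u+H_{ux}z_3+f_u^\top z_4),$$

with derivatives evaluated at $(x^*(t)+z_1,w,\lambda^*(t)+z_2,t)$. For bounded $w$, small $z$, and $\alpha\ge0$, this map is of class $C^1$. Moreover, $\Phi(t,w,0,0)=N_t(w)$.

With a control $u$ and a step $v$ we associate the functions $e=u-u^*$ and $z=(x-x^*,\lambda-\lambda^*,y,\mu)$. The letters $c$ and $C$ denote positive constants which may change from line to line, and $\asymp$ denotes two-sided bounds with such constants.

**Lemma 3.1:** For each $R>\|u^*\|_\infty$ there is an $r>0$ such that $B(u)$ is uniformly bounded and coercive on

$$U=\{u:\ \|u\|_\infty\le R,\ \|u-u^*\|\le r\}.$$

Uniformly in $u\in U$ and $\Delta>0$, the solution of Step 1 satisfies

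$$J(u)-J(u^*)\asymp\|e\|^2,\qquad \|v\|\asymp\|e\|/(1+\alpha), \tag{3.1}$$

$$u(t)+v(t)=\Phi(t,u(t),z(t),\alpha),\qquad \|z\|_\infty\le C\|e\|,\qquad \|v\|_\infty+\|\dot z\|_\infty\le C, \tag{3.2}$$

$$-Q(v)\ge c(1+\alpha)\|v\|^2,\qquad |\rho-1|\le \frac{C\|v\|_3^3}{(1+\alpha)\|v\|^2}. \tag{3.3}$$

The Newton step satisfies

$$|e(t)+v(t)|\le C\big(|e(t)|^2+\|e\|_4^2\big)\quad\text{a.e.} \tag{3.4}$$

This step (in $L^2$) and its function $z$ (in $L^\infty$) depend continuously on $u\in U$ in the $L^2$ norm.

*Proof:* For small $r$, Gronwall's inequality shows that $x$ and $\lambda$ exist and are Lipschitz functions of $u\in U$ from $L^1$ to $L^\infty$. In particular, $H_{uu}\ge aI$ on $U$ for some $a>0$.

Write $B=D+K$, where $D$ is multiplication by $H_{uu}$. For any direction $\xi$, (2.3) gives $\|y\|_\infty+\|\mu\|_\infty\le C\|\xi\|_1$, so that $\|K\xi\|_\infty\le C\|\xi\|_1$. The operator $K$ is compact on $L^2$, because $\|\dot y\|+\|\dot\mu\|\le C\|\xi\|$.

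Let $u,\tilde u\in U$ and $d=u-\tilde u$. The corresponding coefficients in (2.2) and (2.3) differ by at most $C(|d(t)|+\|d\|)$. Hence the solutions of (2.3) differ by at most $C\|d\|\|\xi\|$. It follows that $\|K(u)-K(\tilde u)\|\le C\|d\|$ and

$$|(B(u)\xi-B(\tilde u)\xi)(t)|\le C(|d(t)|+\|d\|)(|\xi(t)|+\|\xi\|). \tag{3.5}$$

Suppose that uniform coercivity fails for every $r$. Then there are $u_j\to u^*$ in $U$ and unit vectors $\xi_j\rightharpoonup\xi$ with $\limsup\langle B(u_j)\xi_j,\xi_j\rangle\le0$. By dominated convergence, $D(u_j)\xi\to D(u^*)\xi$. Expanding $\xi_j=\xi+(\xi_j-\xi)$, we find

$$\liminf\langle B(u_j)\xi_j,\xi_j\rangle\ge a(1-\|\xi\|^2)+\langle B(u^*)\xi,\xi\rangle>0,$$

which is a contradiction.

Since $U$ is convex, Taylor's formula now gives $\|g(u)\|\asymp\|e\|$ and, with (2.4), both parts of (3.1). Solving (2.4) for $v(t)$ gives (3.2).

By applying the preceding argument with a larger $R$ and then decreasing $r$, we may use (3.5) on the segment from $u$ to $u+v$. Thus

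$$|J(u+v)-J(u)-Q(v)|\le C\int_0^T(|v|+\|v\|)^2|v|\,dt\le C\|v\|_3^3.$$

Together with $-Q(v)=\frac12\langle Bv,v\rangle+\alpha\|v\|^2$, this proves (3.3).

For the Newton step,

$$B(u)(e+v)=\int_0^1\{B(u)-B(u^*+se)\}e\,ds.$$

The right-hand side is bounded pointwise by $C(|e(t)|+\|e\|)^2$. Coercivity gives $\|e+v\|\le C\|e\|_4^2$. Moving $K(e+v)$ to the right-hand side then gives (3.4). Finally, two Newton steps satisfy

$$B(u)(v-\tilde v)=g(\tilde u)-g(u)+\{B(\tilde u)-B(u)\}\tilde v.$$

As $\tilde v$ is bounded, (3.5) yields $\|v-\tilde v\|\le C\|d\|$. The continuity of $z$ follows. □

**Lemma 3.2:** In every run the multipliers $\alpha^k$ are bounded, and $\|e^k\|\le Cq^k$ for some $q<1$.

*Proof:* After discarding finitely many iterations, we may use Lemma 3.1. The numbers $a_k=\{J(u^k)-J(u^*)\}^{1/2}\asymp\|e^k\|$ are positive and nonincreasing.

At a rejected step, (3.2) and (3.3) give $1-\eta_1\le C/(1+\alpha^k)$. Hence $\Delta^k\ge\|v^k\|\ge ca_k$, and $\Delta^{k+1}\ge\gamma_1ca_{k+1}$. At an accepted step, $\Delta^k/a_k$ does not decrease. Therefore $\Delta^k\ge ca_k$ for all $k$. If $\alpha^k>0$, then $\Delta^k=\|v^k\|\le Ca_k/(1+\alpha^k)$, so $\alpha^k$ is bounded.

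By (3.1) and (3.3), each accepted step multiplies $a_k$ by at most a fixed $q_0<1$. After $s$ acceptances and $l$ rejections we thus have

$$a_{s+l}\le C\min\{q_0^s,\ \gamma_2^s\gamma_1^l\}\le C(q_0^{1-\vartheta}\gamma_2^\vartheta)^s\gamma_1^{\vartheta l}\qquad(0<\vartheta<1).$$

It suffices to take $\vartheta$ small. □

The next theorem shows that, for regular iterates, nothing lies between this linear bound and quadratic convergence.

**Theorem 3.3:** A run which is not quadratic satisfies $\liminf\|e^k\|_\infty>0$. If, in addition, each of its iterates is Hölder continuous, then there are $0<q_1\le q_2<1$ such that

$$cq_1^k\le\|e^k\|\le Cq_2^k\quad\text{for all }k.$$

*Proof:* Let $\bar\alpha$ bound the multipliers. We have $\Phi(t,u^*(t),0,\alpha)=u^*(t)$. At this point $\Phi_w=\alpha(h_{ww}+\alpha I)^{-1}$, which has norm less than one. Hence there are $\delta>0$ and $\vartheta<1$ such that

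$$|\Phi(t,w,z,\alpha)-u^*(t)|\le\vartheta|w-u^*(t)|+C|z|$$

whenever $|w-u^*(t)|\le\delta$, $|z|\le\delta$, and $0\le\alpha\le\bar\alpha$.

Now $\|z^k\|_\infty\to0$, and infinitely many steps are accepted. Consequently $\liminf\|e^k\|_\infty<\delta$ implies $\|e^k\|_\infty\to0$ and $\|v^k\|_\infty\to0$. In that case $\rho^k\to1$ by (3.3), the radius stops decreasing, and eventually all steps are accepted Newton steps. The run is then quadratic by (3.4).

Otherwise $\|e^k\|_\infty>\delta/2$ for all large $k$. Let $\beta$ be a Hölder exponent of one sufficiently late iterate. From then on, (3.2) gives $[u^{k+1}]_\beta\le C([u^k]_\beta+1)$ for the Hölder seminorms. Thus $[e^k]_\beta\le C\Lambda^k$ for some $\Lambda>1$, and $|e^k|\ge\delta/4$ on an interval of length $c\Lambda^{-k/\beta}$. This proves the lower bound. The upper bound is Lemma 3.2. □

The failure of quadratic convergence can be detected at a single instant.

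**Lemma 3.4:** If some run is not quadratic, there are a time $\tau$ and a compact set $X\subset R^m$, containing a point other than $u^*(\tau)$, such that every point of $X$ equals $\Phi(\tau,w,0,\alpha)$ for some $w\in X$ and $\alpha\in[0,\bar\alpha]$.

*Proof:* Number only the accepted steps. By Theorem 3.3, there are times $t_k$ with $|e^k(t_k)|\ge c$, lying outside the null set on which some pointwise relation or bound fails. Along a diagonal subsequence we have $t_k\to\tau$, $u^{k-i}(t_k)\to w_i$, and $\alpha^{k-i}\to\alpha_i$ for every $i\ge0$. Then $w_0\ne u^*(\tau)$, and (3.2) gives $w_i=\Phi(\tau,w_{i+1},0,\alpha_{i+1})$. Let $X$ be the closure of $\{w_i\}$. □

For runs, this confirms the expectation of [7] under the expansion assumed there.

**Corollary 3.5:** If (2.6) holds at $u^*$, then every run is quadratic.

*Proof:* Let $v$ equal a constant $\xi$ on $[t,t+s]$ and vanish elsewhere. The usual needle variation gives

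$$J(u^*+v)-J(u^*)=s\{h(t,u^*(t)+\xi)-h(t,u^*(t))\}+o(s),$$

whereas $Q(v)=\frac s2\xi^\top h_{ww}(t,u^*(t))\xi+o(s)$. So (2.6) makes $h(t,\cdot)$ quadratic for $t<T$, and by continuity also for $t=T$. Hence

$$\Phi(\tau,w,0,\alpha)-u^*(\tau)=\alpha(h_{ww}+\alpha I)^{-1}(w-u^*(\tau)).$$

This is a strict contraction. In Lemma 3.4, a point of $X$ farthest from $u^*(\tau)$ would therefore have no preimage in $X$. □

For a single input we can now give the exact condition.

**Theorem 3.6:** Let $m=1$. Every run is quadratic if and only if no map $N_t$, $0\le t\le T$, has a two-cycle.

Moreover, if some $N_\tau$ has a two-cycle, then for any choice of $\eta_1,\eta_2,\gamma_1,\gamma_2,\Delta^0$ there are runs, starting arbitrarily close to $u^*$ in $L^2$, in which every step is a Newton step with $\rho^k\ge\eta_2$ and yet $\|e^k\|\ge cq^k$ for some $c,q>0$.

*Proof:* For the time $\tau$ under consideration, write $N=N_\tau$ and $w^*=u^*(\tau)$.

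Suppose first that some run is not quadratic, and take $\tau$ and $X$ from Lemma 3.4. Since $m=1$,

$$\Phi(\tau,w,0,\alpha)=w+s(N(w)-w)\quad\text{for some }s\in(0,1],$$

and $N(w)-w$ has the sign of $w^*-w$. By symmetry we may assume $\max X>w^*$. A preimage $a\in X$ of $\max X$ must then satisfy $a<w^*$ and $N(a)\ge\max X$. Likewise, a preimage $b\in X$ of $\min X$ satisfies $b>w^*$ and $N(b)\le\min X\le a$.

Choose $b'\in(w^*,b]$ with $N(b')=a$. Then $N^2(b')\ge b'$, while $N^2(w)<w$ immediately to the right of $w^*$. Thus $N^2$ has a fixed point in $(w^*,b']$, which belongs to a two-cycle.

Conversely, suppose that $N$ has a two-cycle. We shall store errors near a cycle on a sequence of shrinking time intervals, and release one interval at each iteration. The construction has four parts.

*1) A backward orbit.* The set of points attracted to $w^*$ under $N$ is open and is not the whole line. Let $(a,b)$ be its component containing $w^*$. The map $N$ sends $(a,b)$ into itself and sends finite endpoints to finite endpoints. No endpoint is fixed. Hence both are finite, $N(a)=b$, $N(b)=a$, and $N$ maps $(a,b)$ onto itself.

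Also $N'(a)N'(b)\ne0$, since otherwise this cycle would attract points of $(a,b)$. Choose $r_1\in(0,1/2]$ and $\Lambda\ge1$ such that $|N'|\ge2/\Lambda$ within distance $2r_1$ of $\{a,b\}$. We use Lemma 3.1 with $R=1+\max\{|a|,|b|,\|u^*\|_\infty\}$.

We shall choose small positive numbers $\delta$, $\theta$, and $\varepsilon$, in this order, with $\delta<\min\{1/2,b-w^*\}$ and $\theta\le(2\Lambda)^{-2}$. The constants $c,C,C_1,C_2,C_3$ below do not depend on them.

Put $p_0=w^*+\delta$, and choose $p_i\in(a,b)$ with $N(p_{i+1})=p_i$. Since $N^i\to w^*$ uniformly on compact subsets of $(a,b)$, there is an $i_0$ such that $p_i$ is within $r_1$ of $\{a,b\}$ for $i\ge i_0$. Define

$$E_k=(\tau,\tau+\varepsilon\theta^k],\qquad I_k=E_k\setminus E_{k+1},\qquad \varepsilon_k=\varepsilon^{1/4}(2\Lambda)^{-k}.$$

If $\tau=T$, place these intervals to the left of $\tau$ instead.

*2) Orbits under a prescribed coupling.* Let $Z$ be the set of sequences $(z^k)_{k\ge0}$ of functions from $[0,T]$ to $R^{4n}$ such that $\|z^k\|_\infty\le\varepsilon_k$ and $z^k$ obeys the Lipschitz bound in (3.2). This set is convex, and it is compact in the product of the uniform topologies.

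Fix $(z^k)\in Z$ and $t\in I_i$. For small $\varepsilon$ we construct numbers $w_0(t),\dots,w_i(t)$ with

$$w_{k+1}=\Phi(t,w_k,z^k(t),0),\qquad |w_k-p_{i-k}|\le\delta/4. \tag{3.6}$$

For $k\le i$ we have $|t-\tau|\le\varepsilon_k$, and so

$$|\Phi(t,w,z^k(t),0)-N(w)|\le C_1\varepsilon_k\qquad(|w|\le R).$$

Let $l=\max\{i-i_0,0\}$ and $w_l=p_{i-l}$. Obtain $w_{l+1},\dots,w_i$ by forward iteration. There are at most $i_0$ such steps, so (3.6) holds for them when $\varepsilon$ is small.

For $k<l$ we solve backwards, maintaining the bound $|w_k-p_{i-k}|\le2\Lambda C_1\varepsilon_k$. On the interval of radius $r_1$ about $p_{i-k}$ we have $|\Phi_w|\ge1/\Lambda$ for small $\varepsilon$. The value of $\Phi$ at the center differs from $w_{k+1}$ by at most

$$C_1\varepsilon_k+2\Lambda C_1\varepsilon_{k+1}=2C_1\varepsilon_k.$$

Hence there is a unique solution $w_k$ in that interval, and it satisfies the required bound.

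All the $w_k(t)$ depend continuously on $t\in I_i$ and on $(z^k)$. Since $u^*$ is continuous, we also have, for small $\varepsilon$,

$$\delta/2\le|w_k(t)-u^*(t)|\le2\delta\qquad(t\in I_k). \tag{3.7}$$

*3) Making the coupling consistent.* Define $u^0=w_0$ on $E_0$ and $u^0=u^*$ elsewhere. Given $u^k$, let $v^k$ be its true Newton step, and set

$$u^{k+1}=w_{k+1}\ \text{ on }E_{k+1},\qquad u^{k+1}=u^k+v^k\ \text{ elsewhere.}$$

We claim that $u^k\in U$ and

$$|e^k|\le2\delta\ \text{ off }E_{k+1},\qquad \|e^k\|\le C_2\varepsilon^{1/2}(2\Lambda)^{-k}. \tag{3.8}$$

This holds for $k=0$ if $C_2\ge2R$. If it holds for $k$, then

$$\|e^k\|_4^2\le2\delta\|e^k\|+4R^2|E_{k+1}|^{1/2}.$$

By (3.4), off $E_{k+1}$ we have $|e^{k+1}|\le C(4\delta^2+\|e^k\|_4^2)\le2\delta$, provided that $4C\delta\le1$ and $\varepsilon$ is small. The interval $I_{k+1}$ is covered by (3.7). Furthermore, (3.4) gives

$$\|e^{k+1}\|\le C_3\delta\|e^k\|+C_3|E_{k+1}|^{1/2}.$$

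Taking $C_3\delta\le1/(4\Lambda)$ and $C_2\ge2C_3$ yields (3.8) for $k+1$. Together with (3.6), it gives $u^{k+1}\in U$ for small $\varepsilon$.

Let $\tilde z^k$ be the function associated with $u^k$ and $v^k$. By (3.2) and (3.8), $(\tilde z^k)\in Z$ for small $\varepsilon$. Dominated convergence and the last assertion of Lemma 3.1 show, by induction on $k$, that the map $(z^k)\mapsto(\tilde z^k)$ is continuous. It has a fixed point by the Schauder–Tychonoff theorem. At a fixed point, (3.2) and (3.6) give $u^{k+1}=u^k+v^k$ on $E_{k+1}$ as well. Thus $\{u^k\}$ is an exact Newton sequence.

*4) Acceptance.* By (3.1) and (3.7),

$$\|v^k\|^2\asymp\|e^k\|^2\ge c\delta^2|E_k|. \tag{3.9}$$

By (3.8), $|v^k|\le4\delta$ off $E_{k+1}$, so that $\|v^k\|_3^3\le4\delta\|v^k\|^2+C|E_{k+1}|$. It follows from (3.3) that

$$|\rho^k-1|\le C(\delta+\theta/\delta^2)\le1-\eta_2$$

when $\delta$, and then $\theta$, are small. Finally, take $\varepsilon$ so small that $\|v^k\|\le\Delta^0$ for all $k$. The algorithm then generates this sequence, and (3.9) gives the lower bound with $q=\theta^{1/2}$. □

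We shall also need a direct consequence of (3.4). For accepted Newton steps late in a run, and for every $\xi>0$,

$$\|e^{k+1}\|\le C\xi\|e^k\|+C\,|\{t:|e^k(t)|>\xi\}|^{1/2}, \tag{3.10}$$

where $C$ does not depend on $\xi$.

*Remark:* The regularity hypothesis in Theorem 3.3 cannot be omitted. The construction above works unchanged with $|E_k|=\varepsilon\theta^k/k!$, and (3.9) still excludes quadratic convergence. Off $E_{k+1}$ we have $|e^{k+1}|\le\frac12|e^k|+o(1)$ uniformly. For each $\xi$ there is therefore a $j$ such that $|e^k|\le\xi$ off $E_{k-j}$ for large $k$. By (3.10), $\|e^k\|^{1/k}\to0$, so the rate is not linear either.

We next identify the linear rate. Let $m=1$, and suppose that the nonconvergent orbits of $N_t$ form an expanding repeller in the following sense.

**(A4)** There are disjoint compact intervals $W_1,\dots,W_d$ of positive length, with $d\ge2$ and union $W$, such that for every $t$:

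- $|N_t'|>1$ on $W$;
- every point outside the interior of $W$ is mapped outside $W$, and its orbit converges to $u^*(t)$;
- the directed graph with an edge $i\to i'$ whenever $W_{i'}\subset N_t(W_i)$ is strongly connected.

The endpoints of $N_t(W_i)$ never meet $W$. Hence $N_t(W_i)$ either covers $W_{i'}$ or misses it, and the graph does not depend on $t$. Define

$$\sigma(t)=\lim_{j\to\infty}|\{w:\ N_t^j(w)\in W\}|^{1/j}. \tag{3.11}$$

The number $-\log\sigma(t)$ is the *escape rate* of $N_t$. The existence of the limit is recalled in the proof below.

**Theorem 3.7:** Let $m=1$ and assume (A4). Consider a run of $C^1$ controls in which all but finitely many steps are accepted Newton steps, and let

$$S=\{t:\ u^k(t)\not\to u^*(t)\}.$$

Suppose that $S$ is nonempty and that the run is transversal, meaning that $S\subset(0,T)$ and $\sup_k|\dot u^k(t)|=\infty$ for each $t\in S$. Then

$$\lim_{k\to\infty}\|u^k-u^*\|^{1/k}=\sup_{t\in S}\sqrt{\sigma(t)}. \tag{3.12}$$

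*Proof:* Choose $\kappa>1$ smaller than the minimum of $|N_t'(w)|$ on $[0,T]\times W$.

*1) The frozen maps.* Fix $\tau$. The set in (3.11) is a disjoint union of intervals, one for each path $i_0\to\dots\to i_j$, and $N_\tau^j$ maps this interval monotonically onto $W_{i_j}$. The $l$th iterates of two points of one such interval are at distance at most $C\kappa^{l-j}$. By uniform continuity of $\log|N_\tau'|$ on $W$, the derivative of $N_\tau^j$ varies on the interval by a factor $\exp(o(j))$, uniformly over all paths.

Up to such a factor, the measure in (3.11) therefore equals the sum over paths of $\max|(N_\tau^j)'|^{-1}$. This sum is submultiplicative in $j$ and is bounded below geometrically. Hence $\sigma(\tau)$ exists and is positive.

Let $M_j(i)$ be the measure of the part lying in $W_i$. It is nonincreasing in $j$, and $M_{j+1}(i)\ge cM_j(i')$ for every edge $i\to i'$. By strong connectivity, $M_j(i)^{1/j}\to\sigma(\tau)$ for every $i$.

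*2) Reduction to a set of times.* By (3.2), uniformly in $t$,

$$u^{k+1}=N_t(u^k)+o(1),\qquad \dot u^{k+1}=\{N_t'(u^k)+o(1)\}\dot u^k+O(1). \tag{3.13}$$

Put $A_k=\{t:u^k(t)\in W\}$, and let $R$ bound the run. Consider the compact set of pairs $(t,w)$ with $|w|\le R$ and $w\notin\operatorname{int}W$. On this set $N_t(w)$ stays at a positive distance from $W$. Also $N_t^j(w)\to u^*(t)$ uniformly on it, because a fixed neighborhood of the graph of $u^*$ is uniformly attracted.

It follows from (3.13) that $A_{k+1}\subset A_k$ for large $k$. It also follows that for every $\xi>0$ there is a $j$ such that $|e^k|\le\xi$ off $A_{k-j}$ for large $k$. Since $u^*(t)\notin W$, we have $|e^k|\ge c$ on $A_k$. Thus $S$ is the intersection of the $A_k$ with $k$ large, and by (3.10),

$$\|e^k\|\ge c|A_k|^{1/2},\qquad \|e^{k+1}\|\le C\xi\|e^k\|+C|A_{k-j}|^{1/2}.$$

As $\xi$ is arbitrary, it suffices to prove that $|A_k|^{1/k}\to\sup_S\sigma$.

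By (3.13) there is a constant $C_0$ such that, for large $k$ and $t\in A_k$,

$$|\dot u^k(t)|>C_0\quad\text{implies}\quad|\dot u^{k+1}(t)|\ge\kappa|\dot u^k(t)|.$$

The compact sets $\{t\in A_k:|\dot u^k(t)|\le C_0\}$ are therefore eventually decreasing. By transversality their intersection is empty, so they are eventually empty. Hence $\min_{A_k}|\dot u^k|\to\infty$. Also $0,T\notin A_k$ for large $k$.

Consequently $A_k$ has finitely many components, each of which is mapped monotonically by $u^k$ onto some $W_i$. Their lengths tend uniformly to zero. On a component of type $i$, the function $u^{k+1}$ is monotone too. By (3.13), its end values lie in the same components of the complement of $W$ as the endpoints of $N_t(W_i)$. So this component contains exactly one component of $A_{k+1}$ for each edge leaving $i$, and no others.

*3) Comparison of lengths.* Fix $\varepsilon>0$ and a large $k$. Let $I$ be a component of $A_k$ of type $i_0$. It meets $S$ by compactness. Let $\tau$ be any point of $I\cap S$.

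Each path $i_0\to\dots\to i_j$ determines a component of $A_{k+j}$ in $I$, and also a frozen interval for $N_\tau$. By the mean value theorem, their lengths are

$$|W_{i_j}|/|\dot u^{k+j}(t)|\quad\text{and}\quad|W_{i_j}|/|(N_\tau^j)'(w)|$$

for suitable points $t$ and $w$ in them. Both $u^{k+l}(t)$ and $N_\tau^l(w)$ lie in $W_{i_l}$. By (3.13) and $|t-\tau|\le|I|$, their distance $d_l$ satisfies $\kappa d_l\le d_{l+1}+\delta_k$, where $\delta_k\to0$ independently of $I$, $\tau$, and the path. Hence

$$d_l\le C(\kappa^{l-j}+\delta_k).$$

Use (3.13) once more, together with $\min_{A_k}|\dot u^k|\to\infty$. If $k$ is large enough, we obtain

$$\left|\log\frac{|\dot u^{k+l+1}(t)|}{|\dot u^{k+l}(t)|}-\log|N_\tau'(N_\tau^l(w))|\right|\le\varepsilon$$

for all $l<j$, except for a number of final indices which is bounded independently of $j$. For those indices the left-hand side is bounded.

The two lengths thus agree within a factor $C\exp(\varepsilon j)$, where $C$ may depend on $k$ and $\varepsilon$ but not on $j$ or the path. Summing over paths, we find that the lower and upper limits of $|A_{k+j}\cap I|^{1/j}$ are within a factor $\exp(\varepsilon)$ of $\sigma(\tau)$. This holds for every $\tau\in I\cap S$ and for each of the finitely many $I$. Letting $\varepsilon\to0$ completes the proof. □

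## IV. Examples

### A. The Shortest Path

Let $\dot x=u$, $x(0)=0$, and $J(u)=\int_0^1\sqrt{1+u^2}\,dt$. Assumptions (A1)–(A3) hold at $u^*=0$, although (2.6) does not. The frozen map is the textbook example $N(w)=-w^3$ [11], which has the two-cycle $\{-1,1\}$.

Take the values $\eta_1=0.25$ and $\Delta^0=1$ that appear in [7], and start from $u^0(t)=t$. The Newton iterates are

$$u^k(t)=(-1)^kt^{3^k}.$$

Their steps satisfy $\|v^k\|^2\le\int_0^1(t+t^3)^2dt=92/105<1$. With $u=u^k$ and $p=3^k$, the bound $|u|\le1$ gives

$$\rho^k=\frac{\int(\sqrt{1+u^2}-\sqrt{1+u^6})\,dt}{\frac12\int u^2\sqrt{1+u^2}\,dt}\ge\frac{\int(u^2-u^6)\,dt}{2\int u^2\,dt}=\frac{2p}{6p+1}\ge\frac27>\eta_1.$$

So the algorithm takes and accepts every Newton step, and its error is exactly

$$\|u^k-u^*\|=(2\cdot3^k+1)^{-1/2}.$$

### B. A Sharp Threshold

Let $m=1$, $f=f_0(x,t)+f_1(x,t)u$, and $L=\ell(x,t)+\varphi(u)$ with $\varphi''>0$. Assume (A1) and (A2). Then $h_w(t,w)=\varphi'(w)-\varphi'(u^*(t))$. Subtracting the two equations of a cycle $a<b$ gives

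$$\frac{\varphi'(b)-\varphi'(a)}{b-a}=\varphi''(a)+\varphi''(b) \tag{4.1}$$

(compare the scalar theory in [9], [14]). The left-hand side is the mean of $\varphi''$ on $[a,b]$. By Theorem 3.6, every run is therefore quadratic if $\varphi''$ is quasiconvex, as for $u^2+u^4$ and $\cosh u$, or if $\sup\varphi''<2\inf\varphi''$.

Now consider the smoothed fuel and energy cost

$$\varphi(u)=\sqrt{1+u^2}+\tfrac12\omega u^2,\qquad\omega\ge0.$$

Put $s=\{(1+a^2)(1+b^2)\}^{-1/4}$. The unit vectors in the directions $(1,a)$ and $(1,b)$ are at distance at most $s(b-a)$. Hence the left-hand side of (4.1) is at most $s+\omega$. The right-hand side is at least $2s^3+2\omega$. A two-cycle thus requires

$$\omega\le s-2s^3\le\sqrt{2/27}.$$

Conversely, if $u^*(\tau)=0$, then $\{-b,b\}$ is a cycle of $N_\tau$ precisely when $\omega=s-2s^3$ with $s=(1+b^2)^{-1/2}$. This equation has a solution $b>0$ for every $\omega\in[0,\sqrt{2/27}]$.

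Therefore, if $u^*$ vanishes at some time, *every run is quadratic if and only if $\omega>\sqrt{2/27}$*, whatever the functions $f_0$, $f_1$, $\ell$, and $F$ may be.

### C. An Open Set of Slow Initial Controls

We finally show that linear convergence can persist under perturbation of a smooth initial control, in a strongly convex problem.

Let $\psi$ be smooth, even, and nonincreasing on $[0,\infty)$, with $0\le\psi\le2$, $\psi(s)=2-s$ on $[1/2,3/2]$, and $\psi=0$ on $[2,\infty)$. For $\kappa\ge20$ put $b(s)=\psi(\kappa(s-1))$. Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(w)=w\exp\left(-\int_0^{|w|}\frac{b(s)\,ds}{s(s+b(s))}\right).$$

Consider the problem

$$\dot x=u,\qquad x(0)=0,\qquad J(u)=\int_0^1\{\tfrac12\nu x^2+\varphi(u)\}\,dt,\qquad 0<\nu\le1.$$

We claim the following. *Given $\eta_1$, if $\kappa$ is large, $\nu$ is small, and $\Delta^0\ge5$, then every $C^1$ initial control with*

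$$\|u^0-(t+\tfrac12)\|_\infty<0.1,\qquad\|\dot u^0-1\|_\infty<0.1$$

*produces a run with $\lim\|u^k-u^*\|^{1/k}=\sqrt{2/\kappa}$.*

Here $u^*=0$ and $N_t(w)=N(w)=-\operatorname{sgn}(w)\,b(|w|)$. Let

$$V=\{w:\ \kappa\,||w|-1|\le2\},\qquad W=\{w:\ \tfrac12\le\kappa\,||w|-1|\le\tfrac32\}.$$

The exponential factor in $\varphi'$ lies between $\exp(-4/\kappa)$ and $1$, and $\varphi''$ equals this factor times $|w|/(|w|+b(|w|))$. So $1/4\le\varphi''\le1$ everywhere, and $\varphi''\ge1-4/\kappa$ off $V$.

The set $W$ consists of four intervals. Each is mapped affinely, with slope $\pm\kappa$, across the two intervals of opposite sign. Outside $\operatorname{int}W$ we have $|N|\notin(1/2,3/2)$, and hence $N^2=0$. Thus (A4) holds and $\sigma=2/\kappa$.

Suppose that steps $0,\dots,k-1$ were accepted Newton steps, and let $v^k$ be the next Newton step. Since $\frac14I\le B(u)\le2I$ for every $u$, a Newton step satisfies $-Q(v)\ge J(u)/8$ and $\|v\|\le8\|u\|$. Hence

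$$\|u^j\|^2/8\le J(u^j)\le(1-\eta_1/8)^jJ(u^0)\qquad(j\le k).$$

The Newton equation reads

$$u^j+v^j=N(u^j)-\zeta^j/\varphi''(u^j),\qquad \zeta^j(t)=\nu\int_t^1(x^j+y^j)\,ds. \tag{4.2}$$

Put $\pi_j=\|\zeta^j\|_\infty+\|\dot\zeta^j\|_\infty\le2\nu\|u^j+v^j\|$. If $\nu$ is small, depending only on $\eta_1$, then $\sum_{j\le k}\pi_j\le0.01$. So $u^j+v^j$ is within $0.04$ of $N(u^j)$, and $\|v^j\|_\infty<5$.

Moreover $(1/\varphi'')'=-N'/\varphi'$ on $W$. For $j<k$, wherever $u^j\in W$, differentiation of (4.2) gives

$$\dot u^{j+1}=N'(u^j)\{1+\zeta^j/\varphi'(u^j)\}\dot u^j-\dot\zeta^j/\varphi''(u^j).$$

Since $|\varphi'|\ge1/2$ on $W$, the ratio $|\dot u^{j+1}|/(\kappa|\dot u^j|)$ differs from one by at most $2\pi_j$, as long as $|\dot u^j|\ge1/2$.

Let $G_0=[0,1]$ and $G_{j+1}=\{t:u^j(t)\in W\}$. Induction on $j\le k$ now gives the following facts.

- The set $G_j$ consists of $2^j$ disjoint intervals, and $u^j\notin V$ off $G_j$.
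- On each of these intervals, $u^j$ has one sign, and $|u^j|$ moves monotonically between values within $0.1$ of $1/2$ and of $3/2$.
- On $G_j$ we have $\kappa^j/2\le|\dot u^j|\le2\kappa^j$.

Therefore

$$|G_k|\ge0.4\,(2/\kappa)^k,\qquad|\{t:u^k(t)\in V\}|\le(8/\kappa)(2/\kappa)^k.$$

By (4.2), $|v^k|\ge0.3$ on $G_k$. Hence $|\{t:u^k(t)\in V\}|\le(C/\kappa)\|v^k\|^2$ with an absolute constant $C$. Since $\varphi''\le1$,

$$J(u^k+v^k)-J(u^k)-Q(v^k)\le\frac12\int_0^1\{1-\varphi''(u^k)\}|v^k|^2dt\le\frac C\kappa\|v^k\|^2.$$

As $-Q(v^k)\ge\|v^k\|^2/8$, we obtain $\rho^k\ge1-8C/\kappa\ge\eta_1$ for large $\kappa$. The radius has never decreased, so the Newton step $v^k$ is taken and accepted. This completes the induction on $k$.

The resulting sequence is a run. The set $S=\bigcap_jG_j$ is a nonempty subset of $(0,1)$ on which $|\dot u^k|\ge\kappa^k/2$. The claim now follows from Theorem 3.7.

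## V. Conclusion

Second-order sufficient conditions do not by themselves determine the rate of the $L^2$ trust region algorithm. Under (A1)–(A3), bounded iterates converging to $u^*$ do so at least linearly. If they are Hölder continuous, their rate is either exactly linear or quadratic. For a single input, the only obstruction to quadratic convergence is a two-cycle of a frozen Newton map. The acceptance test need not notice this obstruction, because the times at which the model is poor can form a set of small measure.

Several questions are left open. The slow initial controls constructed in Theorem 3.6 may be discontinuous, and smooth ones have been exhibited only in Examples A and C. Formula (3.12) does not cover runs with infinitely many rejected steps. Finally, the two-cycle criterion uses the order of the real line, and we have not obtained a necessary and sufficient condition for several inputs.

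## References

[1] W. Alt and K. Malanowski, "The Lagrange–Newton method for nonlinear optimal control problems," *Comput. Optim. Appl.*, vol. 2, pp. 77–100, 1993.

[2] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Mathematics, vol. 470. Berlin: Springer-Verlag, 1975.

[3] E. Casas and M. Mateos, "Quadratic convergence of an SQP method for some optimization problems with applications to control theory," arXiv:2505.22750, 2025.

[4] W. A. Coppel, "The solution of equations by iteration," *Proc. Cambridge Philos. Soc.*, vol. 51, pp. 41–43, 1955.

[5] A. L. Dontchev, W. W. Hager, and V. M. Veliov, "Uniform convergence and mesh independence of Newton's method for discretized variational problems," *SIAM J. Contr. Optim.*, vol. 39, pp. 961–980, 2000.

[6] Y. Feng and H. Zhang, "Convergence analysis of Newton methods for nonlinear optimal control problems," arXiv:2609.30117, 2026.

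[7] M. Fukushima and Y. Yamamoto, "A second-order algorithm for continuous-time nonlinear optimal control problems," *IEEE Trans. Automat. Contr.*, vol. AC-31, pp. 673–676, 1986.

[8] L. P. Kadanoff and C. Tang, "Escape from strange repellers," *Proc. Nat. Acad. Sci. USA*, vol. 81, pp. 1276–1279, 1984.

[9] W. Kahan, "No period two implies convergence, or why use tangents when secants will do?," Electronics Research Lab., Univ. California, Berkeley, Memo. UCB/ERL M79/61, 1979.

[10] C. T. Kelley and E. W. Sachs, "A trust region method for parabolic boundary control problems," *SIAM J. Optim.*, vol. 9, pp. 1064–1081, 1999.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Boston, MA: Kluwer, 2004.

[12] C. Sirotenko, "On the universality of simple trust-region algorithms," arXiv:2607.19647, 2026.

[13] D. C. Sorensen, "Newton's method with a model trust region modification," *SIAM J. Numer. Anal.*, vol. 19, pp. 409–426, 1982.

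[14] L. Thorlund-Petersen, "Global convergence of Newton's method on an interval," *Math. Methods Oper. Res.*, vol. 59, pp. 91–110, 2004.

[15] M. Ulbrich and S. Ulbrich, "Superlinear convergence of affine-scaling interior-point Newton methods for infinite-dimensional nonlinear problems with pointwise bounds," *SIAM J. Contr. Optim.*, vol. 38, pp. 1938–1984, 2000.
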